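\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\trdeg}{trdeg}
\allowdisplaybreaks
\begin{document}

\title{Bijective Parametrization of Copositive Polynomials:\\
A Formula in One Variable and an Obstruction in Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an explicit polynomial bijection from $(\R_{\geq0})^d$ onto the monic copositive univariate polynomials of degree $d$, strengthening the almost bijective parametrization of Hong and Nance. We then show that their theorem does not extend to several variables. The copositive cone has no almost bijective polynomial or rational parametrization by an orthant in two or more variables and degree at least $7$, nor in eleven or more variables and degree at least $2$.
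\end{abstract}

\section{Introduction \& Background}

A real polynomial is \textit{copositive} if it is non-negative whenever all of its inputs are. One would like a formula which generates each copositive polynomial of a given degree exactly once. Piecewise semialgebraic formulas exist for every semialgebraic set \cite{GRS}, and polynomial formulas which allow repetition have a literature of their own (see \cite{FU}). Hong and Nance \cite{HN} found a polynomial map from an orthant onto the monic copositive univariate polynomials which is injective outside a set of measure zero. They also treated $3\times3$ copositive matrices \cite{HN3}, and they singled out polynomials in two variables as the next case to solve.

There is also a classical description in one variable. Karlin and Shapley \cite{KS} showed that a polynomial which is positive on $[0,\infty)$ is uniquely a sum $P^2+xQ^2$ in which $P$ and $Q$ have interlacing positive roots. These roots do not parametrize the closed set injectively, since $Q$ can vanish identically on the boundary. Our first result repairs this by using the roots of $P$ and $P-Q$. Apart from this change of parameters, its proof is the Hermite--Biehler argument (see \cite{Holtz}).

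Our principal result is that in two variables the desired map does not exist once the degree reaches $7$. A parametrization would force certain iterated boundaries of the cone to be unirational, and we exhibit one which is not. Counting the orderings compatible with a valuation is a technique from Br\"ocker's theory of fans \cite{ABR}, and comparing iterated boundaries under a rational map is familiar from positive geometry \cite{ABL}. We do not know of an earlier use of either idea for this problem.

\section{Problem}

We will work with the monic set from \cite{HN} and with the full cone in any number of variables.

\begin{definition}[Copositive Sets]
Let $\C_d$ be the set of monic copositive polynomials of degree $d$ in $\R[x]$. Let $\K_{n,d}$ be the cone of copositive polynomials of degree at most $d$ in $\R[x_1,\dots,x_n]$, viewed as a subset of $\R^N$ with $N=\binom{n+d}{d}$.
\end{definition}

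For instance, $\K_{n,1}$ is an orthant, and homogenizing identifies $\K_{n,2}$ with the copositive symmetric matrices of size $n+1$. To make our negative result as strong as possible, we use a generous notion of parametrization.

\begin{definition}[Rational Tiling]
A \emph{rational tiling} of a semialgebraic set $K\subseteq\R^N$ is a finite list of real rational maps $\Phi_i:\R^N\dashrightarrow\R^N$ such that for almost every $a\in\R^N$,
\[
\#\{(i,t): t\in(\R_{>0})^N,\ \Phi_i(t)=a\}=
\begin{cases}1&\text{if }a\in K,\\0&\text{if }a\notin K.\end{cases}
\]
\end{definition}

A polynomial map from $(\R_{\geq0})^N$ onto $K$ which is injective outside a null set is a rational tiling with one piece. By triangulating, an almost bijective rational map from any $N$-dimensional polyhedron also gives a rational tiling.

\begin{problem}[Main Problem]
Find a polynomial bijection $(\R_{\geq0})^d\to\C_d$, and decide whether the cones $\K_{n,d}$ with $n\geq2$ always have at least a rational tiling.
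\end{problem}

\section{Main Results}

The map of \cite{HN} inserts double roots one at a time. It therefore reaches $(x-1)^2(x-2)^2$ twice, once for each order of insertion. We avoid this by building the order into the parameters, through the partial sums
\[
s_j=t_0+\dots+t_{j-1}.
\]

\begin{theorem}[One Variable]\label{thm:one}
Let $d\geq1$.
\begin{enumerate}
\item Put $A=\prod_{j\text{ odd}}(x-s_j)$ and $B=\prod_{j\text{ even}}(x-s_j)$, where $1\leq j\leq d$. Then
\[
\Psi_d(t_0,\dots,t_{d-1})=
\begin{cases}A^2+x(A-B)^2&\text{if $d$ is even},\\ (xB-A)^2+xB^2&\text{if $d$ is odd}\end{cases}
\]
is a polynomial bijection from $(\R_{\geq0})^d$ onto $\C_d$.
\item Put $\ell_j=s_j-(s_{d+1}-s_j)x$, where $1\leq j\leq2\lceil d/2\rceil$. Then
\[
\Theta_d(t_0,\dots,t_d)=\frac1{1+x}\Big(\prod_{j\text{ odd}}\ell_j^2+x\prod_{j\text{ even}}\ell_j^2\Big)
\]
is a polynomial bijection from $(\R_{\geq0})^{d+1}$ onto $\K_{1,d}$.
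\end{enumerate}
\end{theorem}

\begin{example}
We have $\Psi_2(t_0,t_1)=(x-t_0)^2+t_1^2x$. In degree $4$, the only preimage of $(x-1)^2(x-2)^2$ is $(1,0,1,0)$, for which $A=B=(x-1)(x-2)$.
\end{example}

\begin{theorem}[Several Variables]\label{thm:many}
The cone $\K_{n,d}$ has no rational tiling if
\[
n\geq2\text{ and }d\geq7,\qquad\text{or}\qquad n\geq11\text{ and }d\geq2.
\]
In particular, among the cones with $n,d\geq2$, at most finitely many have an almost bijective polynomial parametrization by an orthant.
\end{theorem}

Section \ref{sec:inter} contains the lemmas for Theorem \ref{thm:one}. The proof of Theorem \ref{thm:many} has three steps:
\begin{enumerate}
\item Find a condition which every set with a rational tiling satisfies (Section \ref{sec:corner}).
\item Show that it fails for polynomials of degree $7$ in two variables (Section \ref{sec:two}).
\item Show that it fails for $12\times12$ matrices (Section \ref{sec:matrix}).
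\end{enumerate}
Both theorems are then proved in Section \ref{sec:combo}.

\section{Parametrizing with Interlacing Roots}\label{sec:inter}

The two lemmas in this section are classical in substance. We prove them because we need them with repeated roots allowed.

\begin{definition}[Positive Pair]
Let $P=\prod_{j=1}^k(x-p_j)$ with $0\leq p_1\leq\dots\leq p_k$, and let $Q\in\R[x]$ have degree less than $k$. We call $(P,Q)$ a \emph{positive pair} if $Q/P=\sum_j c_j/(x-p_j)$ with all $c_j\geq0$.
\end{definition}

\begin{lemma}[Interlacing]\label{lem:inter}
For $P,Q$ as above, each of the following is equivalent to $(P,Q)$ being a positive pair.
\begin{enumerate}
\item[(a)] $P-Q=\prod_{j=1}^k(x-r_j)$ with $p_1\leq r_1\leq p_2\leq\dots\leq p_k\leq r_k$.
\item[(b)] $Q=c\prod_{j=1}^{k-1}(x-q_j)$ with $c\geq0$ and $p_1\leq q_1\leq p_2\leq\dots\leq q_{k-1}\leq p_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
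All three conditions hold when $Q=0$, and none is affected by cancelling a common linear factor of $P$ and $Q$. So assume that $P$ and $Q$ are coprime. Each condition then forces the $p_j$ to be distinct. Since $c_j=Q(p_j)/P'(p_j)$, the pair is positive exactly when $(-1)^{k-j}Q(p_j)>0$ for all $j$. By the intermediate value theorem this is equivalent to (b). It is also equivalent to (a), because $P-Q$ is monic and agrees with $-Q$ at each $p_j$.
\end{proof}

\begin{lemma}[Positive Pairs Bijective]\label{lem:pair}
Let $k\geq1$. Every $f\in\C_{2k}$ equals $P^2+xQ^2$ for exactly one positive pair $(P,Q)$.
\end{lemma}

\begin{proof}
Let a bar denote conjugation of coefficients. As $f(z^2)\geq0$ on $\R$, there is a unique monic $H$ with no roots in the open upper half-plane $U$ such that $f(z^2)=H\bar H$. For a pair $(P,Q)$ write $G=zQ(z^2)/P(z^2)$.

Suppose that $f=P^2+xQ^2$ for a positive pair. Then
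\[
G=\sum_j\frac{c_j}2\Big(\frac1{z-\sqrt{p_j}}+\frac1{z+\sqrt{p_j}}\Big),
\]
so $\operatorname{Im}G\leq0$ on $U$. Thus $P(z^2)+izQ(z^2)=P(z^2)(1+iG)$ has no roots in $U$, and it must equal $H$. This proves uniqueness.

For existence, the uniqueness of $H$ gives $\bar H(-z)=H(z)$. Hence $H=P(z^2)+izQ(z^2)$ with $P,Q$ real, $P$ monic of degree $k$, and $\deg Q<k$. It follows that $f=P^2+xQ^2$. If $H$ has only real roots, then $Q=0$ and we are done. Otherwise, comparing linear factors gives $|\bar H|<|H|$ on $U$. So $2P(z^2)=H+\bar H$ has no roots in $U$, which puts all roots of $P$ in $[0,\infty)$. Also $|1-iG|<|1+iG|$, that is, $\operatorname{Im}G<0$ on $U$. The leading term of $G$ at a pole now shows that the pole is simple with positive residue. Since $G$ is odd and vanishes at infinity, it has the displayed form with $c_j\geq0$.
\end{proof}

\section{Counting Orderings at a Corner}\label{sec:corner}

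Near the origin, an orthant occupies an odd number of the $2^N$ sign patterns of the coordinates. We will follow this parity through a rational map. Valuations let us do so even where the map is undefined, or where a preimage escapes to infinity.

All fields below contain $\R$, and all valuations are trivial on $\R$. Let $v$ be a valuation on $F$ with residue field $E$ and with value group isomorphic, as a group, to $\Z^k$. An ordering of $F$ is \emph{compatible} with $v$ if the valuation ring is convex. It then induces an ordering of $E$, of which it is called a \emph{lift}. An extension of valued fields is \emph{immediate} if it changes neither the value group nor the residue field. We use Tarski's transfer principle and the following standard facts \cite{BCR,EP}.
\begin{enumerate}
\item[(V1)] (Baer--Krull) If $v(\pi_1),\dots,v(\pi_k)$ form a basis of the value group, then the lifts of an ordering of $E$ correspond bijectively to the $2^k$ choices of signs for the $\pi_i$. In particular, lifts may be counted in any immediate extension.
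\item[(V2)] The henselization $F^h$ is an immediate extension which embeds in every henselian extension of $F$. Algebraic elements conjugate over $F^h$ have the same value. A nondegenerate solution in $E$ of the reduction of a square polynomial system lifts to a solution in $F^h$, and this is its only lift in any valued extension of $F^h$.
\item[(V3)] (Abhyankar) $\trdeg F\geq\trdeg E+k$.
\end{enumerate}
For $F$ finitely generated over $\R$, call $v$ \emph{admissible} if equality holds in (V3). Call a field \emph{unirational} if it embeds over $\R$ in a field of rational functions in finitely many variables over $\R$.

\begin{definition}[Boundaries and Corners]
Let $\chi$ be a function from the orderings of $F$ to $\Z/2$. Its \emph{boundary} along an admissible $v$ is the function on orderings of $E$ given by
\[
\partial_v\chi(\gamma)=\sum_{\alpha\text{ lifts }\gamma}\chi(\alpha).
\]
A \emph{corner} of $\chi$ is an admissible $v$ with residue field $\R$ and $\partial_v\chi=1$. We call $\chi$ \emph{obstructed} if there is an admissible $u$ such that $\partial_u\chi$ has a corner and the residue field of $u$ is not unirational.
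\end{definition}

The composite of $v$ with an admissible valuation $\bar v$ of $E$ is admissible, and its boundary operator is $\partial_{\bar v}\partial_v$. So if $\partial_v\chi$ is obstructed, then $\chi$ is too.

For a semialgebraic set $K\subseteq\R^N$ take $F=\R(a_1,\dots,a_N)$. Put $\chi_K(\alpha)=1$ exactly when $a=(a_1,\dots,a_N)$ satisfies the formula defining $K$ in the real closure $R_\alpha$. We say that $K$ is obstructed if $\chi_K$ is.

\begin{lemma}[Obstruction]\label{lem:obs}
An obstructed set has no rational tiling.
\end{lemma}

\begin{proof}
Let $(\Phi_i)$ be a rational tiling of $K$. Let $u$ be admissible with residue field $E$, and let $\bar v$ be a corner of $\partial_u\chi_K$. We must show that $E$ is unirational. Let $v$ be the composite of $u$ and $\bar v$, so that $v$ is a corner of $\chi_K$.

We may discard the maps which are not dominant. Each remaining $\Phi_i$ makes a copy $L_i$ of $\R(t_1,\dots,t_N)$ a finite extension of $F$. For an ordering $\alpha$ of $F$, the solutions of $\Phi_i(t)=a$ in $R_\alpha^N$ correspond to the $F$-embeddings $L_i\to R_\alpha$, and hence to the orderings of $L_i$ extending $\alpha$. The exceptional set of the tiling is semialgebraic and null, so it lies in a hypersurface. By transfer, $\chi_K(\alpha)$ is the number of orderings of the fields $L_i$ which extend $\alpha$ and make every $t_j$ positive.

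Sum this over the $\alpha$ compatible with $v$. The total is odd. An ordering of $L_i$ is compatible with exactly one valuation $w$ with residue field $\R$, namely the one whose ring is the convex hull of $\R$. Its restriction to $F$ is compatible with $v$ exactly when $w$ extends $v$. So some $L_i$ has an extension $w$ of $v$, with residue field $\R$, for which an odd number of compatible orderings make every $t_j$ positive.

The value group $\Gamma$ of $w$ contains that of $v$ with finite index, so $\Gamma\cong\Z^N$. By (V1), the conditions $t_j>0$ are $N$ affine equations over $\Z/2$ in $N$ signs, and their matrix has rows $w(t_j)\bmod2$. An odd number of solutions forces this matrix to be invertible. Hence the $w(t_j)$ are linearly independent, and distinct Laurent monomials $t^m$ have distinct values.

Let $H\subseteq\Gamma$ be the convex subgroup generated by the value group of $\bar v$. Then $w'=w\bmod H$ extends $u$. Put $\Lambda=\{m\in\Z^N:w(t^m)\in H\}$. Factoring out its term of least $w$-value writes any nonzero polynomial as a monomial times a $w'$-unit, and the residue of that unit is a real linear combination of residues of the $t^m$ with $m\in\Lambda$. So the residue field of $w'$ is generated by the residues of the $t^m$, where $m$ runs through a basis of $\Lambda$. These residues are algebraically independent, because a nonzero Laurent polynomial supported in $\Lambda$ has its $w$-value in $H$. Thus $E$ lies in a field of rational functions.
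\end{proof}

Obstructions can be found on faces of the cone. For a finite set $\mathcal A\subset(\Z_{\geq0})^n$, let $\K(\mathcal A)\subseteq\R^{\mathcal A}$ be the cone of copositive polynomials supported in $\mathcal A$.

\begin{lemma}[Passing to a Face]\label{lem:face}
Suppose that $\mathcal B=\mathcal A\cap\operatorname{conv}\mathcal B$. If $\K(\mathcal B)$ is obstructed, then so is $\K(\mathcal A)$.
\end{lemma}

\begin{proof}
If $\mathcal A\neq\mathcal B$, some vertex $m$ of $\operatorname{conv}\mathcal A$ is not in $\mathcal B$. By induction we may assume that $\mathcal B=\mathcal A\setminus\{m\}$. Write the generic polynomial as $f=f_0+a_mx^m$, and let $v$ be the $a_m$-adic valuation. An ordering of the residue field has two lifts, in which $a_m$ is a negative or a positive infinitesimal. In the first, $f$ is not copositive, since a vertex coefficient of a copositive polynomial is non-negative. In the second, $f$ is copositive exactly when $f_0$ is. So $\partial_v\chi_{\K(\mathcal A)}=\chi_{\K(\mathcal B)}$.
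\end{proof}

\section{Finding an Obstruction in Two Variables}\label{sec:two}

Let $V$ be the $35$-dimensional space of polynomials in $x,y$ with degree at most $7$ and constant term $0$. In this section $K$ is the copositive cone in $V$. We will examine $K$ near
\[
f_0=\lambda xp^2+\mu yq^2,\qquad p=\sum_{i+j\leq3}p_{ij}x^iy^j,\qquad q=\sum_{i+j\leq3}q_{ij}x^iy^j.
\]
Here $p_{00}=q_{00}=1$, while $\lambda$, $\mu$ and the other $18$ coefficients are indeterminates. They generate a field $E_0$ of transcendence degree $20$.

The quartics $xp=0$ and $yq=0$ meet transversally in $16$ affine points and nowhere at infinity. One point is the origin, three satisfy $p=y=0$, three satisfy $x=q=0$, and nine satisfy $p=q=0$. Call the points other than the origin $Z_1,\dots,Z_{15}$, and let $E$ be generated over $E_0$ by their coordinates. For an ordering $\gamma$ of $E$, put
\[
\chi_0(\gamma)=1\iff\lambda,\mu>0\text{ and every $Z_i$ has non-negative coordinates}.
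\]
We will check that $\chi_0$ is a boundary of $\chi_K$, that it has a corner, and that $E$ is not unirational.

\begin{lemma}[Boundary with Fifteen Zeros]\label{lem:bdry}
There is an admissible valuation $u$ with residue field $E$ such that $\partial_u\chi_K=\chi_0$.
\end{lemma}

\begin{proof}
At each of the nine points with $p=q=0$, the polynomial $f_0$ has a critical point with nondegenerate Hessian $2\lambda x\,dp^2+2\mu y\,dq^2$. At the three points with $p=y=0$, the restriction $f_0(x,0)$ has a root of multiplicity two and $\partial f_0/\partial y=\mu q^2\neq0$. The other axis is symmetric, and the two restrictions have no further multiple roots. The gradient at the origin is $(\lambda,\mu)$.

The nine points are the only affine singular points of $f_0=0$. Indeed, a zero of $f_0$ with $yq=0$ is one of the $16$ points above. A singular point with $yq\neq0$ would make $-\mu/\lambda$ a critical value of $xp^2/(yq^2)$, but these critical values are algebraic over $\R(p_{ij},q_{ij})$.

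\emph{Constructing the valuation.} Write $(xp,yq)^T=G_i\cdot((x,y)-Z_i)^T$, where $G_i$ is a $2\times2$ matrix of polynomials of degree at most $3$. Then $\det G_i$ vanishes at the other $15$ common zeros, and at $Z_i$ it equals the nonzero Jacobian determinant. Rescaling gives $h_i\in V\otimes E$ with $h_i(Z_j)=\delta_{ij}$. Put
\[
f=f_0+\varepsilon_1h_1+\dots+\varepsilon_{15}h_{15}.
\]
By nondegeneracy, $Z_i$ deforms to a critical point $W_i\in E[[\varepsilon]]^2$ of $f$. Here and below, for a point on an axis this means a critical point of the restriction to that axis. The critical values $c_i=f(W_i)$ equal $\varepsilon_i$ plus terms of higher order. Hence
\[
E[[\varepsilon]]=E[[c_1,\dots,c_{15}]]\subset\Omega:=E((c_1))\cdots((c_{15})).
\]
The natural valuation $u$ on $\Omega$ is henselian with residue field $E$, and the $u(c_i)$ form a basis of its value group. Let $F\subset\Omega$ be generated over $\R$ by the coefficients of $f$.

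We claim that $W_i$ has coordinates in $F^h$. It is algebraic over $F$, being a nondegenerate solution of equations over $F$. By (V2), a conjugate $W'$ over $F^h$ has integral coordinates, satisfies the same equations, and has $u(f(W'))=u(c_i)>0$. So $W'$ reduces to a singular point of $f_0=0$, or to a multiple root on the relevant axis. That point is some $Z_j$, and uniqueness of lifts gives $W'=W_j$. Now $u(c_j)=u(c_i)$ forces $j=i$, which proves the claim.

Thus $c_i\in F^h$, and the residue field of $F$ contains the coordinates of every $Z_i$. It contains $\lambda$ and $\mu$, which are the coefficients of $x$ and $y$ in $f_0$. By B\'ezout's theorem, the irreducible cubic $p$ is the only cubic with constant term $1$ through its twelve points $Z_i$. So the residue field contains the coefficients of $p$, and likewise those of $q$. This shows that $\Omega$ is an immediate extension of $F$. By (V3) we have $\trdeg F\geq35$. Hence the coefficients of $f$ are algebraically independent, $F$ is the function field of $V$, and $u$ is admissible on $F$.

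\emph{Computing the boundary.} Fix an ordering $\gamma$ of $E$. Its lifts are given by the signs of the $c_i$. If $\lambda<0$ or $\mu<0$, then $f$ is negative near the origin on an axis, in every lift. So let $\lambda,\mu>0$.

For a moment, give the parameters real values with $\lambda,\mu>0$, such that $xp$ and $yq$ meet transversally in $16$ real affine points. On the closed quadrant, $f_0$ is then non-negative and vanishes only at the origin and at those $Z_i$ which lie there. Its top-degree form is positive on the quadrant away from the origin, because the quartics do not meet at infinity. Consider any sufficiently close element of $V$. On the quadrant it is positive outside small neighborhoods of these zeros. Near the origin it is non-negative, since it vanishes there and both partial derivatives are positive. Near $Z_i$ its minimum on the quadrant is its critical value, by the derivatives computed above.

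This is a first-order statement, so it holds over $R_\gamma$, with a radius in $R_\gamma$ which remains valid in every real closed extension. Since $f-f_0$ is infinitesimal over $R_\gamma$, a lift makes $f$ copositive exactly when $c_i>0$ for every $Z_i$ in the quadrant. There are $2^e$ such lifts, where $e$ counts the $Z_i$ outside the quadrant. This number is odd exactly when $e=0$.
\end{proof}

To find a corner we separate the scales of the coefficients, as in Viro's patchworking \cite{St}.

\begin{lemma}[Boundary Has a Corner]\label{lem:corner}
The function $\chi_0$ has a corner.
\end{lemma}

\begin{proof}
Assign linearly independent real numbers over $\mathbb Q$ to the $20$ generators of $E_0$, with
\[
v(p_{ij})\approx i^2+j^2,\qquad v(q_{ij})\approx i^2+j^2-i+j,
\]
where the errors are sufficiently small. Taking the least value of a term defines an admissible valuation $v$ on $E_0$ with residue field $\R$.

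Ignore the errors for now, and suppose that $v(x)=-2X$ and $v(y)=-2Y$. Completing squares shows that the terms of least value in $p$ have the exponents nearest to $(X,Y)$. In $q$ they have the exponents nearest to $(X+\frac12,Y-\frac12)$. Consider these $15$ points:
\[
\begin{array}{lll}
\text{point}&\text{range}&\text{scale}\\[2pt]
(-q_{ij}/q_{i+1,j},\ -p_{ij}/p_{i,j+1})&i+j\leq2&(X,Y)=(i,j+\frac12)\\[2pt]
(-p_{i,j+1}/p_{i+1,j+1},\ -q_{i+1,j}/q_{i+1,j+1})&i+j\leq1&(X,Y)=(i+\frac12,j+1)\\[2pt]
(-p_{i0}/p_{i+1,0},\ 0)&i\leq2&X=i+\frac12\\[2pt]
(0,\ -q_{0j}/q_{0,j+1})&j\leq2&Y=j+1.
\end{array}
\]
At a point $(x_0,y_0)$ in the first two rows, each of $p$ and $q$ has exactly two terms of least value, and they cancel. This persists with small errors. Substitute $(x,y)=(x_0\xi,y_0\eta)$ and divide each equation by the coefficient of one of those terms. The equations then reduce to monomial multiples of $1-\xi$ and $1-\eta$, which have the nondegenerate solution $(1,1)$. By (V2) it lifts to a solution of $p=q=0$ over $E_0^h$. The last two rows give roots of $p(x,0)$ and $q(0,y)$ in the same way.

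These solutions are distinct, so they are all of the $Z_i$. Hence $E$ embeds in $E_0^h$, which gives an immediate extension of $v$ to $E$. Its compatible orderings are given by the signs of the $20$ generators, and in each of them the coordinates of the $Z_i$ have the same signs as the entries of the table.

Rows one, three and four are non-negative exactly when every $p_{ij}$ and $q_{ij}$ has sign $(-1)^{i+j}$. Row two is then positive as well. Together with $\lambda,\mu>0$, this leaves exactly one ordering with $\chi_0=1$.
\end{proof}

Let $M_{1,m}$ be the moduli space of smooth complex curves of genus one with $m$ distinct ordered points. It is irreducible of dimension $m$. We use the theorem that $M_{1,11}$ has Kodaira dimension $0$ \cite{BF}. In particular, there is no dominant rational map $\mathbb C^r\dashrightarrow M_{1,11}$.

\begin{lemma}[Boundary Not Unirational]\label{lem:uni}
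The field $E$ is not unirational.
\end{lemma}

\begin{proof}
Suppose that it is. Then $p$, $q$ and the $Z_i$ are rational functions on some $\mathbb C^r$, and the resulting map to the space of pairs $(p,q)$ is dominant. On the smooth cubic $p=0$, mark the three points $A_j$ with $y=0$ and the nine points $B_j$ with $q=0$. This gives a rational map from $\mathbb C^r$ to the locus $D\subset M_{1,12}$ defined by the linear equivalence
\[
B_1+\dots+B_9\sim3(A_1+A_2+A_3).
\]
This relation determines $B_9$ from the other points. So forgetting $B_9$ maps $D$ injectively onto a dense subset of $M_{1,11}$, and $\dim D=11$.

Every point of $D$ comes from a pair of cubics. To see this, embed the curve by $|A_1+A_2+A_3|$, and choose general coordinates in which the $A_j$ lie on $y=0$. Cubics cut out the complete system $|3(A_1+A_2+A_3)|$, so one of them cuts out $B_1+\dots+B_9$. Thus the pairs $(p,q)$ dominate $D/(S_3\times S_9)$, and the image of $\mathbb C^r$ in $D$ has dimension $11$. It follows that $\mathbb C^r$ dominates $M_{1,11}$, which is impossible.
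\end{proof}

\section{Finding an Obstruction in Degree Two}\label{sec:matrix}

For matrices we start with a plane region whose boundary contains an arc of a curve of genus one. Let
\[
T(s,t)=\begin{pmatrix}1&-t&s&t\\-t&1&-s&t\\s&-s&1&t\\t&t&t&1\end{pmatrix},\qquad
S=\{(s,t)\in(-1,1)^2:T(s,t)\text{ is copositive}\}.
\]
Recall that a matrix is \emph{strictly copositive} if its quadratic form is positive on all nonzero non-negative vectors. This is an open condition.

\begin{lemma}[Plane Region Obstructed]\label{lem:plane}
The set $S$ is obstructed.
\end{lemma}

\begin{proof}
Put $c(t)=t^3-3t^2-t+1$ and $g=c(t)-2s^2(1-2t)$. The cubic $c$ has roots $t_-\in(-1,0)$ and $t_+\in(0,\frac12)$, and a third root greater than $\frac12$. The irreducible curve $g=0$ is birational to $r^2=2(1-2t)c(t)$, so it has genus one and is not unirational. Let $u$ be the $g$-adic valuation. The orderings of its residue field are the real half-branches of the curve, and $\partial_u\chi_S$ counts, modulo $2$, the sides of a half-branch which lie in $S$.

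Consider the smooth connected arc on which $s>0$ and $t_-<t<t_+$. It lies in $(-1,1)^2$, since $2s^2=1+t-t^2(1-t)/(1-2t)<2$ there. The principal submatrix of $T$ on $\{1,2,4\}$ has eigenvalues $1+t,\,1+t,\,1-2t$, so it is positive definite near the arc. Direct multiplication gives
\[
T\kappa=(0,0,g,0)^T\quad\text{for}\quad
\kappa=\big(t^2-s(1-2t),\ t^2+s(1-2t),\ (1+t)(1-2t),\ t^2-t\big)^T.
\]
Thus $\kappa^TT\kappa=\kappa_3g$ with $\kappa_3>0$. So $T$ is positive definite on the side $g>0$, and on the arc it is positive semidefinite with kernel $\R\kappa$.

For $t$ close to $t_-$ all entries of $\kappa$ are positive, so exactly one side lies in $S$. For $t>0$ we have $\kappa_3>0>\kappa_4$, so $T$ is strictly copositive and both sides lie in $S$. The count is semialgebraic along the arc, so at some point its parity differs on the two half-branches. The valuation at that point is a corner of $\partial_u\chi_S$.
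\end{proof}

We now add eight rows and columns, which enforce the linear relations among the entries of $T$.

\begin{lemma}[Matrices Obstructed]\label{lem:matrix}
The cone $K$ of copositive $12\times12$ matrices is obstructed.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:plane} it suffices to show that $\chi_S$ is a boundary of $\chi_K$. Build a graph on $\{1,\dots,12\}$ from the complete graph on $\{1,2,3,4\}$ by adding the following paths, and joining each vertex of a path to its hub:
\[
\begin{array}{ll}
\text{hub }3:&(1,5,6,2),\\
\text{hub }4:&(1,7,10),\ (2,8,10),\ (3,9,10),\\
\text{hub }1:&(2,11,12,4).
\end{array}
\]
Call the $12$ edges of these paths \emph{rim edges}. They connect all of the vertices. The maximal cliques are $\{1,2,3,4\}$ and the triangles formed by a rim edge and its hub.

\emph{Constructing the valuation.} Write the generic matrix as $M_{ab}=\rho\,d_ad_bm_{ab}$, with $d_1=1$ and $m_{aa}=1$. Then $F'=\R(\rho,d_a,m_{ab})$ is a finite extension of $F=\R(M_{ab})$. For a rim edge $e=ab$ with hub $k$, put
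\[
\varepsilon_e=m_{ab}+1,\qquad\eta_e=m_{ak}+m_{bk}.
\]
For a non-edge put $z_{ab}=1/m_{ab}$, and let $s=m_{13}$ and $t=m_{14}$. The equations $\eta_e=0$ make the entries joining a path to its hub alternate in sign. They give $m_{23}=-s$, $m_{24}=m_{34}=t$ and $m_{12}=-t$, and they set all $14$ entries on non-rim edges to $\pm s$ or $\pm t$. So $s$, $t$ and the twelve $\eta_e$ are linear coordinates for those entries, and
\[
F'\subset\R(s,t)((\rho))((d))((\eta))((\varepsilon))((z)).
\]
Here each group of variables is adjoined one at a time, so each variable is infinitesimal over the field generated by the earlier ones. Let $u$ be the natural valuation, with residue field $\R(s,t)$.

For a rim edge, $m_{ab}^2=M_{ab}^2/(M_{aa}M_{bb})$ lies in $F$ and has residue $1$. Hence $m_{ab}$ and $d_b/d_a=M_{ab}/(m_{ab}M_{aa})$ lie in $F^h$. By connectedness $F'\subseteq F^h$. So $u$ is admissible on $F$ with residue field $\R(s,t)$, and we may count lifts in $F'$.

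\emph{Computing the boundary.} Fix an ordering of $\R(s,t)$. A lift is a choice of signs for $\rho,d,\eta,\varepsilon,z$. Let $\sigma_a$ be the sign of $d_a$. Then $M$ is copositive exactly when $\rho>0$ and $m'=(\sigma_a\sigma_bm_{ab})$ is copositive. The entry of $m'$ at a non-edge is infinitely large, so it must be positive. This fixes the sign of $z_{ab}$. The quadratic form is then concave in the direction $e_a-e_b$, so a minimizer on the standard simplex with minimal support is supported on a clique. Thus $m'$ is copositive exactly when its clique submatrices are (compare \cite{HJR}).

Suppose that some $\sigma_a$ is negative, and take the first rim edge $e=ab$ with $\sigma_a\neq\sigma_b$. Then $m'_{ab}=1-\varepsilon_e$. With $\varepsilon_e$ replaced by $0$, the submatrix on its triangle is strictly copositive if the other two off-diagonal entries exceed $-1$. Otherwise one of them is less than $-1$, and it is not copositive. In both cases the sign of $\varepsilon_e$ has no effect. Since $\varepsilon_e$ occurs in no other maximal clique, these lifts cancel in pairs.

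Now let every $\sigma_a$ be positive. With $b_0=m_{ak}$, the form on the triangle of $e=ab$ is
\[
(x_a-x_b)^2+2b_0x_k(x_a-x_b)+x_k^2+2\varepsilon_ex_ax_b+2\eta_ex_bx_k.
\]
It is copositive if $|b_0|<1$ and $\varepsilon_e,\eta_e>0$. Each of these conditions is needed. If $|b_0|>1$, an entry is less than $-1$. If $\varepsilon_e<0$, the form is negative at $(x_a,x_b,x_k)=(1,1,0)$. If $\eta_e<0$, its value at $(1,1,-\eta_e)$ is $2\varepsilon_e-\eta_e^2<0$. So the triangles allow exactly one lift when $|s|,|t|<1$, and none otherwise.

Finally, the submatrix on $\{1,2,3,4\}$ is infinitesimally close to $T(s,t)$. A copositive matrix which is not strictly copositive has a vanishing principal minor, whereas the principal minors of $T$ are nonzero in $\R(s,t)$. So this submatrix is copositive exactly when $T$ is. We conclude that $\partial_u\chi_K=\chi_S$.
\end{proof}

\section{Combining the Pieces}\label{sec:combo}

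\begin{proof}[Proof of Theorem \ref{thm:one}]
Partial sums identify $(\R_{\geq0})^d$ with the sequences $0\leq s_1\leq\dots\leq s_d$. Let $d$ be even. By Lemma \ref{lem:inter}(a), the rule $(P,Q)=(A,A-B)$ matches these sequences bijectively with the positive pairs having $\deg P=d/2$. So $\Psi_d$ is bijective by Lemma \ref{lem:pair}. Also, the constant term $A(0)^2$ of $\Psi_d$ vanishes exactly when $t_0=0$. For odd $d$ it follows that $\Psi_{d+1}$ maps the face $t_0=0$ bijectively onto $x\C_d$. Since $\Psi_{d+1}(0,t)=x\Psi_d(t)$, this proves the first part.

For the second part, every $\ell_j$ equals $s_{d+1}$ at $x=-1$. So the numerator of $\Theta_d$ is divisible by $1+x$, and $\Theta_d$ is a polynomial map into $\K_{1,d}$. It vanishes only at $t=0$. Put $L_\sigma=\sigma-(1-\sigma)x$, and note that the root of $L_\sigma$ increases through $[0,\infty)$ as $\sigma$ increases through $[0,1)$.

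Let $f\in\K_{1,d}$ be nonzero of degree $m$, and put $g=(1+x)f$. Apply Lemma \ref{lem:pair} to the monic multiple of whichever of $g$ and $xg$ has even degree. We have $Q\neq0$ because $P(-1)\neq0$, and in the second case $p_1=0$. By Lemma \ref{lem:inter}(b), existence and uniqueness of the pair say that there is exactly one expression
\[
g=\alpha\prod_{j\text{ odd}}L_{\sigma_j}^2+\beta x\prod_{j\text{ even}}L_{\sigma_j}^2,\qquad
\alpha,\beta>0,\quad0\leq\sigma_1\leq\dots\leq\sigma_m<1.
\]
The number of factors is forced by the degree, and setting $x=-1$ gives $\alpha=\beta$. Since $L_1=1$, we may append $\sigma_j=1$ for $j>m$. Thus $f$ corresponds to exactly one choice of $\alpha>0$ and $0\leq\sigma_1\leq\dots\leq\sigma_d\leq1$. These choices correspond bijectively to the nonzero points of the orthant through $\alpha=s_{d+1}^{2\lceil d/2\rceil}$ and $\sigma_j=s_j/s_{d+1}$, and the expression then reads $f=\Theta_d(t)$.
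\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
By Lemmas \ref{lem:bdry}, \ref{lem:corner} and \ref{lem:uni}, the cone $\K(\mathcal B)$ is obstructed for $\mathcal B=\{(i,j):1\leq i+j\leq7\}$. By Lemma \ref{lem:matrix}, so is $\K_{11,2}$. Each of these two supports consists of all lattice points in its convex hull, and this remains true after adding unused variables. Lemma \ref{lem:face} shows that $\K_{n,d}$ is obstructed in both of the stated ranges. By Lemma \ref{lem:obs} it has no rational tiling.
\end{proof}

\section{Conclusion}

When $n=1$ or $d=1$, the cone $\K_{n,d}$ is a bijective polynomial image of an orthant. For all but finitely many other pairs, no finite list of rational formulas generates almost every copositive polynomial exactly once. Our arguments do not decide the range $2\leq n\leq10$, $2\leq d\leq6$, whose smallest case is the subject of \cite{HN3}, and we do not claim that the bounds $7$ and $11$ are sharp. The natural next question is the largest degree for which $\K_{2,d}$ has a rational tiling.

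\begin{thebibliography}{99}
\bibitem{ABR} C.~Andradas, L.~Br\"ocker, and J.~M. Ruiz. \emph{Constructible Sets in Real Geometry}. Springer, 1996.
\bibitem{ABL} N.~Arkani-Hamed, Y.~Bai, and T.~Lam. Positive geometries and canonical forms. \emph{J. High Energy Phys.}, 2017(11):039, 2017.
\bibitem{BF} G.~Bini and C.~Fontanari. Moduli of curves and spin structures via algebraic geometry. \emph{Trans. Amer. Math. Soc.}, 358:3207--3217, 2006.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{EP} A.~J. Engler and A.~Prestel. \emph{Valued Fields}. Springer, 2005.
\bibitem{FU} J.~F. Fernando and C.~Ueno. On polynomial images of a closed ball. arXiv:2401.12579.
\bibitem{GRS} M.~J. Gonz\'alez-L\'opez, T.~Recio, and F.~Santos. Parametrization of semialgebraic sets. \emph{Math. Comput. Simulation}, 42:353--362, 1996.
\bibitem{HJR} L.~Hogben, C.~R. Johnson, and R.~Reams. The copositive completion problem. \emph{Linear Algebra Appl.}, 408:207--211, 2005.
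\bibitem{Holtz} O.~Holtz. Hermite--Biehler, Routh--Hurwitz, and total positivity. arXiv:math/0512591.
\bibitem{HN} H.~Hong and E.~Nance. Almost bijective parametrization of copositive univariate polynomials. arXiv:2401.10866.
\bibitem{HN3} H.~Hong and E.~Nance. Almost bijective parametrization of $3\times3$ copositive matrices. arXiv:2401.06023.
\bibitem{KS} S.~Karlin and L.~S. Shapley. Geometry of moment spaces. \emph{Mem. Amer. Math. Soc.}, 12, 1953.
\bibitem{St} B.~Sturmfels. Viro's theorem for complete intersections. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 21:377--386, 1994.
\end{thebibliography}

\end{document}
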